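# RANDOMIZED DESIGNS ATTAINING THE EXACT MINIMAX LINEAR RISK IN NEARLY LINEAR REGRESSION FOR ALL LARGE SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose a regression function is a linear combination of known regressors plus a contamination orthogonal to them, bounded either in mean square (Huber) or in absolute value (Li and Notz). We take the design space to be a compact connected region and the regressors to be real analytic with no common zero. For the second class we add a nondegeneracy condition, which always holds in multivariate linear regression. For every sufficiently large $n$ we find the exact minimax quadratic risk over all randomized $n$-point designs and linear estimators, and a strategy attaining it. For the class of Li and Notz this strategy depends on neither the error variance nor the bound. For Huber's class, with normal errors and a bound above an explicit level, it is minimax among all sequential designs and all estimators. The main tool is a random design with exactly prescribed moments and an exactly prescribed two-point distribution. It also allows each of Huber's nonuniform continuous designs to be run with $n$ points, $n$ large, at no increase in maximum risk.

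*Key Words:* Robust designs, randomization, minimax risk, balanced sampling, linear estimators, sequential designs, cubes.

*AMS Subject Classifications:* Primary 62K05, 62J05; Secondary 62C20, 62G35.

## 1. Introduction.

An experimenter chooses points $x_1,\dots,x_n$ in a set $X\subset R^k$ and observes

$$Y_i=\beta'f(x_i)+g(x_i)+e_i .$$

The errors are uncorrelated, with mean $0$ and variance $\sigma^2>0$. The regressors $f=(f_1,\dots,f_d)'$ are known. The unknown contamination $g$ is orthogonal to them under Lebesgue measure, so that $\beta'f$ is the best $L_2$ approximation to the response. Since Box and Draper (1959), the problem has been to find designs and estimators of $\beta$ which guard against both $g$ and the errors.

Huber (1975) assumed $\int g^2\le c^2$ and found the minimax design measure for a straight line fitted by least squares. His solution has a density, and every fixed design with finitely many points has infinite maximum risk; see also Wiens (1992).

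Li and Notz (1980) wanted designs that can be carried out. They assumed $|g|\le c$ and, following Marcus and Sacks (1976), allowed all linear estimators. They proved that the classical designs on the cube and simplex are then minimax among finitely supported designs. But orthogonality places no restriction on $g$ over a given finite set. A fixed design therefore cannot use it, and the minimax risk does not tend to zero as $n$ grows.

Randomization removes both difficulties. Its minimax role in design was studied by Wu (1981) and Li (1983). For Huber's class, Waite and Woods (2022) optimized within a family of randomly translated designs, and Wiens (2024) gave jittered and clustered approximations to the continuous designs. Nie, Wiens and Zhai (2018) and Azriel (2023) minimized the term of order $1/n$ in the risk when the points are independent and the estimator is weighted least squares. These results concern particular families of strategies. As far as we know, the exact minimax risk over all randomized designs has not been found for either class, even for a straight line.

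Here we find it for all sufficiently large $n$, for linear estimators and under the assumptions in the Summary (Theorem 3.1). The result is an equality at each such $n$. In general the value is computed from the fixed point of an explicit contraction, and the estimator attaining it has a bias of order $n^{-1/2}$. When $c/\sigma$ is large enough, the value for Huber's class has a closed form. For a straight line, with Lebesgue measure normalized and with loss the integrated squared distance to the best line, it is

$$2(\sigma^2+c^2)/n\qquad\text{if } c\ge\sigma .$$

With normal errors, no nonlinear estimator and no sequential design can lower this value (Theorem 5.1).

Section 2 constructs the designs and gives a general lower bound, and Section 3 shows that the two meet. Section 4 returns to the cube, with the slopes weighted equally and less than the intercept. It finds the value of $nc^2/\sigma^2$ up to which the factorial design of Li and Notz remains minimax for linear estimators, and beyond which randomization beats it in large samples. Section 5 treats sequential strategies, the implementation of continuous designs, and shrinking contamination.

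## 2. General results.

Vectors are columns and primes denote transposes. The symbol $|\cdot|$ is the Euclidean norm of a vector or of the entries of a matrix. The letter $C$ denotes constants which may change from line to line.

Throughout, $X$ is compact, connected, and the closure of its interior. Integrals with no measure shown are taken with respect to the uniform probability $\mu$ on $X$. The $f_j$ are real analytic near $X$, are linearly independent on $X$, and have no common zero there. Their span is $V$. An element of $V$ vanishing on a ball in $X$ vanishes on all of $X$.

The loss is $|K(\hat\beta-\beta)|^2$, where $K$ is a nonsingular $d\times d$ matrix. Put

$$M=\int ff',\qquad a=KM^{-1}f,\qquad u_\perp=u-\Big(\int uf'\Big)M^{-1}f .$$

For $c>0$ the two classes of Borel contaminations are

$$\mathcal G_2=\Big\{g:\int gf=0,\ \int g^2\le c^2\Big\},\qquad 
\mathcal G_\infty=\Big\{g:\int gf=0,\ \sup|g|\le c\Big\}.$$

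A *linear strategy* is a joint distribution of points $x_1,\dots,x_n\in X$ and weights $W_1,\dots,W_n\in R^d$. It estimates $K\beta$ by $\sum W_iY_i$. The assumptions on the errors hold conditionally on the points and weights, and the risk includes the expectation over them. We write $R_n(\mathcal G)$ for the infimum over linear strategies of the supremum of the risk over $\beta\in R^d$ and $g\in\mathcal G$.

Our designs come from the following theorem.

**THEOREM 2.1.** Given positive integers $m,r$ and positive numbers $B,\alpha,\delta$, there is an $n_0$ with the following property. Let $\xi$ be a probability on $X$ and let $\psi:X\to R^m$ be continuous, with

$$\int\psi\,d\xi=0,\qquad\int\psi\psi'\,d\xi=I,\qquad|\psi|\le B .$$

Suppose the law of the sum of $r$ independent copies of $\psi$ under $\xi$ is at least $\alpha$ times the uniform law on some cube of side $\delta$. Then for each $n\ge n_0$ there are exchangeable random points $x_1,\dots,x_n$ such that

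(i) $\sum_i\psi(x_i)=0$ with probability one;

(ii) $(x_1,x_2)$ has density $1-\psi(x_1)'\psi(x_2)/(n-1)$ with respect to $\xi\times\xi$.

Let $H$ be the span of $1$ and the components of $\psi$. We call such a design *balanced on $H$*. By (ii), every $u\in L_2(\xi)$ satisfies

$$E\,\frac1n\sum u(x_i)=\int u\,d\xi,\qquad 
\operatorname{Var}\frac1n\sum u(x_i)=\frac1n\min_{v\in H}\int(u-v)^2d\xi. \tag{2.1}$$

If $H$ contains only constants, independent points have these properties.

Samples with given marginals and constant sum have been studied as random balanced samples and as complete mixes; see Bubenik and Holbrook (2007) and Wang (2015). Deville and Tillé (2005) use a residual variance like (2.1) as an approximation in survey sampling. We need (2.1) to hold exactly and for every $u$, which is the purpose of (ii).

*Proof.* Let $Q$ be the orthogonal projection onto $H^\perp$ in $L_2(\xi)$, and let $Q_i$ denote its action in the variable $x_i$. It is bounded in the essential supremum norm $\|\cdot\|$. All constants depend only on $m,r,B,\alpha,\delta$. Put

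$$S_j=\sum_{i\le j}\psi(x_i),\qquad N=\lfloor n/r\rfloor,\qquad J=\lfloor\alpha N/4\rfloor .$$

We first obtain (i) and then correct the law to obtain (ii).

**LEMMA 2.1.** For large $n$ there is a symmetric probability $P$ on $\{S_n=0\}$ whose $j$-point marginals, $j\le J$, have densities $\rho_j\le C$ with respect to $\xi^j$. Moreover,

$$\|\rho_j-1\|\le Cn^{-1/2},\qquad\|Q_1\cdots Q_q\rho_j\|\le Cn^{-q}\qquad(1\le q\le j\le4). \tag{2.2}$$

*Proof.* Draw $n$ independent points from $\xi$ and use a random permutation to form $N$ blocks of size $r$. By hypothesis we can mark the blocks independently, each with probability $\alpha$, so that the sum over a marked block is uniform on the cube. Let $\mathcal A$ be the event that at least $\alpha N/2$ blocks are marked.

Condition on $x_1,\dots,x_j$, where $0\le j\le J$. At least $3N/4$ blocks avoid these points, so $\mathcal A$ fails with probability at most $e^{-\kappa n}$ for some $\kappa>0$. On $\mathcal A$, at least $\alpha N/4$ marked blocks avoid them. Let $\varphi$ and $\chi$ be the characteristic functions of $\psi$ and of the uniform law on the cube. Then $\Phi_j(t)=E(1_{\mathcal A}e^{it'S_n}\mid x_1,\dots,x_j)$ satisfies

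$$|\Phi_j(t)-e^{it'S_j}\varphi(t)^{n-j}|\le e^{-\kappa n},\qquad|\Phi_j(t)|\le|\chi(t)|^{\alpha N/4}. \tag{2.3}$$

Multiply $\xi^n$ by $(2\pi)^m\Pr(\mathcal A\mid x_1,\dots,x_n)$ and by the $N(0,\lambda I)$ density at $S_n$. The resulting measure is symmetric, and its $j$-point density is $\int\Phi_j(t)e^{-\lambda|t|^2/2}dt$. Take a weak limit point as $\lambda\to0$. It is carried by $\{S_n=0\}$ and has $j$-point density $\int\Phi_j(t)\,dt$.

Choose $t_0>0$ so that $|\varphi(t)|\le e^{-|t|^2/4}$ for $|t|\le t_0$. The function $|\chi|$ is square integrable, and it is bounded away from $1$ for $|t|>t_0$. By (2.3), the $j$-point density therefore differs by an exponentially small amount from $F_j(S_j)$, where

$$F_j(z)=\int_{|t|\le t_0}e^{it'z}\varphi(t)^{n-j}dt .$$

The derivatives of $F_j$ of order $q$ are $O(n^{-(m+q)/2})$, uniformly in $z$. Also $F_0(0)\sim(2\pi/n)^{m/2}$, uniformly over the allowed $\xi$ and $\psi$. Normalize the measure to get $P$. The bounds of orders zero and one give $\rho_j\le C$ and the first part of (2.2).

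Finally, $Q_i$ annihilates affine functions of $\psi(x_i)$. Before applying $Q_1\cdots Q_q$ we may thus replace $F_j(S_j)$ by its first order Taylor remainder in each of $\psi(x_1),\dots,\psi(x_q)$ in turn. The result is bounded in terms of derivatives of order $2q$, which proves the lemma. ∎

For a bounded statistic $Z$, let $\pi_jZ$ be the density of the marginal of $Z\,dP$ on the first $j$ points. Let $\mathcal B$ be the Banach space of pairs $(u,v)$ of bounded functions on $X$ and $X^2$ such that $v$ is symmetric, $Qu=u$, and $Q_1v=Q_2v=v$. For symmetric $Z$ and $(u,v)\in\mathcal B$, define

$$\Delta Z=(nQ\pi_1Z,\ n^2Q_1Q_2\pi_2Z)\in\mathcal B,\qquad 
U(u,v)=\frac1n\sum_iu(x_i)+\frac1{n^2}\sum_{i<j}v(x_i,x_j).$$

We claim that $\Delta U$ has a uniformly bounded inverse for large $n$. Let $\|u\|,\|v\|\le1$, and write $u_i=u(x_i)$ and $v_{ij}=v(x_i,x_j)$. In integrating against $u$ or $v$ we may insert $Q$ in each integrated variable. By (2.2), the two components of $\Delta U(u,0)$ are

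$$Q(u\rho_1)+(n-1)\int u_2\,Q_1Q_2\rho_2\,d\xi(x_2)=u+O(n^{-1/2}),$$

$$nQ_1(u_1Q_2\rho_2)+nQ_2(u_2Q_1\rho_2)+n(n-2)\int u_3\,Q_1Q_2Q_3\rho_3\,d\xi(x_3)=O(1).$$

The first component of $\Delta U(0,v)$ is

$$\frac{n-1}nQ_1\!\int v_{12}\,Q_2\rho_2\,d\xi(x_2)+\frac1n\binom{n-1}2\iint v_{23}\,Q_1Q_2Q_3\rho_3\,d\xi(x_2)d\xi(x_3)=O(n^{-1}).$$

Its second component is the sum of $Q_1Q_2(v\rho_2)=v+O(n^{-1/2})$, two terms of the type

$$(n-2)\,Q_1\!\int v_{13}\,Q_2Q_3\rho_3\,d\xi(x_3)=O(n^{-1}),$$

and

$$\binom{n-2}2\iint v_{34}\,Q_1Q_2Q_3Q_4\rho_4\,d\xi(x_3)d\xi(x_4)=O(n^{-2}).$$

Thus $\Delta U$ is within $O(n^{-1/2})$ of a uniformly bounded triangular operator with identity diagonal. This proves the claim.

Put $Z_1=-U(\Delta U)^{-1}\Delta1$, so that $\Delta(1+Z_1)=0$. By (2.2), $\Delta1$ is bounded. Hence $Z_1=U(u,v)$ with $\|u\|,\|v\|\le C$, and $|Z_1|\le C$. It remains to make the correction positive.

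Deleting the terms of $Z_1$ which involve $x_1$ or $x_2$ changes it by $O(1/n)$. What is left is the average of statistics $Z_I$ over the subsets $I\subset\{3,\dots,n\}$ of size $J-2$. Here $Z_I$ combines the means of $u_i$ and of $v_{ij}$ over $I$, with coefficients in $[0,1]$. Under independence $Z_I$ has mean zero, and changing one point changes it by $O(1/n)$. The bounded differences inequality shows that its sixth moment is $O(n^{-3})$. Since $\rho_J\le C$, the inequalities of Jensen and Markov give

$$\|\pi_2\,1_{\{|Z_1|>1/4\}}\|\le Cn^{-3}.$$

Let $Z_2=Z_11_{\{|Z_1|>1/4\}}$ and $Z_3=U(\Delta U)^{-1}\Delta Z_2$. Then $|Z_3|\le C/n$. For large $n$ the statistic $Z=1+Z_1-Z_2+Z_3$ is at least $1/2$, and $\Delta Z=0$. Give the points the law proportional to $Z\,dP$.

Property (i) holds. The one-point density lies in $H$, and $E\psi(x_1)=0$ by (i) and symmetry, so this density is $1$. For bounded $v$, (i) then gives

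$$E\,\psi(x_1)v(x_2)=-\frac1{n-1}\int\psi v\,d\xi .$$

For bounded $u,v\in H^\perp$, the equation $\Delta Z=0$ gives $Eu(x_1)v(x_2)=0$. These identities determine the two-point law, and they are satisfied by the density in (ii). ∎

The next lemma is a convenient way to check the hypothesis of the theorem.

**LEMMA 2.2.** Let $\xi_n=p_n\mu$. Suppose that on a nonempty open set $O\subset X$ the $p_n$ are uniformly bounded away from zero, and that $\psi_n\to\psi$ in $C^1$ on compact subsets of $O$. Suppose $z'\psi$ is locally constant on $O$ only for $z=0$. Then for large $n$ the condition on sums in Theorem 2.1 holds for $(\xi_n,\psi_n)$, with $r=m$ and with $\alpha,\delta$ independent of $n$.

*Proof.* The partial derivatives of $\psi$ at points of $O$ span $R^m$. Choose $m$ points, and one coordinate of each, whose derivatives form a basis. Near these points, regard $\sum_{j\le m}\psi_n(x_j)$ as a function of the chosen coordinates. By the inverse function theorem it maps a fixed box injectively, with bounded Jacobian, onto a set containing a fixed cube. This holds uniformly for large $n$ and for nearby values of the other coordinates. Integrate over those coordinates. ∎

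Our lower bound combines an argument of Elfving's (1952) type with the familiar device of a rapidly oscillating random contamination. Let $h:X\to R^q$ and $\tau\ge\sigma$ be continuous, with $\int hf'=0$, and put $v=\tau^2-\sigma^2$. We say that $(h,\tau)$ is

- *feasible for $\mathcal G_2$* if $\int(v+|h|^2)=c^2$;
- *feasible for $\mathcal G_\infty$* if $v+|h|^2=c^2$ and $q|h|^2\le c^2$ on $X$.

**LEMMA 2.3.** Let $(h,\tau)$ be feasible for $\mathcal G$. Suppose matrices $\Lambda,T$ and a number $\lambda$ satisfy $|\Lambda f-Th|^2\le\lambda\tau^2$ on $X$. Then for every $n$

$$R_n(\mathcal G)\ge2\operatorname{tr}\Lambda'K-|T|^2-n\lambda . \tag{2.4}$$

*Proof.* Divide $X$ into finitely many small Borel cells. Let $h_j,v_j,\tau_j$ be the values at a chosen point of cell $j$. We use a random step function $g$ whose values have mean zero and satisfy

$$Eg_jg_l=h_j'h_l+v_j\delta_{jl}.$$

For $\mathcal G_2$, take $g_j=z'h_j+v_j^{1/2}\zeta_j$, with $z$ and the $\zeta_j$ independent and standard normal. For $\mathcal G_\infty$, take $z$ uniform on $\{-1,1\}^q$ and, given $z$, take independent $g_j=\pm c$ with means $z'h_j$. Independently let $\beta\sim N(0,AI)$.

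Fix any points and weights, and let $j(i)$ be the cell of $x_i$. Then $E|\sum W_iY_i-K\beta|^2$ equals

$$A\Big|\sum W_if(x_i)'-K\Big|^2+\Big|\sum W_ih_{j(i)}'\Big|^2+\sigma^2\sum|W_i|^2+\sum_jv_j\Big|\sum_{j(i)=j}W_i\Big|^2. \tag{2.5}$$

Put $\phi_i=\Lambda f(x_i)-Th_{j(i)}$. Completing squares shows that the first two terms total at least

$$2\operatorname{tr}\Lambda'K-|T|^2-|\Lambda|^2/A-2\sum W_i'\phi_i .$$

Suppose cell $j$ contains $l\ge1$ points, with averages $\bar W$ and $\bar\phi$. With sums running over that cell, its contribution to the last two terms is at least

$$\sigma^2\sum|W_i-\bar W|^2+l\tau_j^2|\bar W|^2\ \ge\ 2\sum W_i'\phi_i-\sum\frac{|\phi_i-\bar\phi|^2}{\sigma^2}-\frac{l|\bar\phi|^2}{\tau_j^2}.$$

Let $A\to\infty$ and let the cell diameters tend to zero, with $n$ fixed. By uniform continuity, (2.5) is at least the right side of (2.4) minus $o(1)$, uniformly in the points and weights.

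The response $\beta'f+g$ has true coefficient $\beta+M^{-1}\int fg$ and true contamination $g_\perp$. Since $\int hf'=0$, we have $E|\int fg|^2\to0$. The same limiting lower bound therefore holds for the error about the true coefficient. Also $E\|g_\perp\|^2\to c^2$, where $\|\cdot\|$ is now the norm defining $\mathcal G$.

The risk of a linear strategy is $r_0=\sigma^2E\sum|W_i|^2$ plus a nonnegative term homogeneous of degree two in $(\beta,g)$. If its supremum over $\beta$ and $\mathcal G$ is $R<\infty$, its risk at $g_\perp$ is thus at most $r_0+(R-r_0)\|g_\perp\|^2/c^2$. Taking expectations and passing to the limit proves (2.4). ∎

## 3. Results for large samples.

We now find a balanced design whose maximum risk equals a bound of the form (2.4). For $\mathcal G_\infty$ we assume that

$$\text{no nonzero } v\in V \text{ has } v/|a|\in V. \tag{3.1}$$

For polynomial regressors this holds whenever $|a|^2$ is not the square of a polynomial. In particular it holds for $f=(1,x')'$ and every $K$, because $|a|^2$ is then a positive definite quadratic form in $(1,x')$.

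For $\mathcal G_2$ no further assumption is needed, but the answer is simpler when

$$(\sigma^2+c^2)\min_X|a|^2\ge\sigma^2\int|a|^2. \tag{3.2}$$

Given small continuous functions $u:X\to R^d$ and $\omega:X\to R$, put $b=a+u_\perp$. For $\mathcal G_\infty$ let $\tau=(\sigma^2+c^2-\omega)^{1/2}$. For $\mathcal G_2$ let $\tau=\max(\sigma,\gamma|b|)$, where $\gamma>0$ is determined by $\int(\tau^2+\omega)=\sigma^2+c^2$. In both cases define

$$\ell=\int\tau|b|,\qquad p=\frac{\tau|b|}\ell,\qquad w=\frac bp,\qquad s=p|w|^2=\frac{\ell|b|}\tau . \tag{3.3}$$

Let $t$ be the function $s$ for $\mathcal G_\infty$, and the constant $\ell/\gamma$ for $\mathcal G_2$. Thus $s\le t$, with equality wherever $\tau>\sigma$. Finally let

$$y=(\tau^2w)_\perp,\qquad\Gamma=\Big(\int t\,yy'\Big)^{1/2},\qquad\eta=-\Gamma^{-1}y . \tag{3.4}$$

With $\varepsilon=n^{-1/2}$, the equations to be solved are

$$u=\varepsilon\,t\eta,\qquad\omega=\varepsilon\,\eta'\Gamma\eta . \tag{3.5}$$

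A subscript $0$ will denote values at $(u,\omega)=(0,0)$.

For $\mathcal G_2$ under (3.2) we have $\tau_0=\gamma_0|a|$ and $y_0=0$. In this *simple case* we take $u,\omega,\Gamma,\eta$ all to be zero, so that $p=|a|^2/\int|a|^2$.

**LEMMA 3.1.** Outside the simple case, $\Gamma_0$ is nonsingular. For large $n$, (3.5) has a unique solution near zero in the supremum norm. It is $O(\varepsilon)$, and it is the limit of the iteration started at zero.

*Proof.* We have $\tau_0^2w_0=\ell_0\tau_0a/|a|$. If $\Gamma_0$ is singular, some nonzero $v\in V$ has $\tau_0v/|a|\in V$. For $\mathcal G_\infty$ this contradicts (3.1).

For $\mathcal G_2$, the function $\gamma_0|a|-\sigma$ is positive on some ball because $c>0$, and negative on another because (3.2) fails. On the first ball $\tau_0v/|a|=\gamma_0v$. Both sides belong to $V$, so this holds on all of $X$. Then $v$ vanishes on the second ball, a contradiction.

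It follows that $(t\eta,\eta'\Gamma\eta)$ is a Lipschitz function of $(u,\omega)$ near zero. The one step needing comment is the definition of $\gamma$. There $\int\max(\sigma^2,\gamma^2|b|^2)$ has slope in $\gamma$ bounded away from zero near $\gamma_0$, because of the first ball. For small $\varepsilon$ the contraction principle applies. ∎

From now on all quantities are evaluated at this solution. For a suitable matrix $\Lambda$ they satisfy

$$\tau|w|=\ell,\qquad\tau^2w+\Gamma\eta=\Lambda f,\qquad\int p\,wf'=K,\qquad\int\eta f'=0, \tag{3.6}$$

$$\int p\,wg=\varepsilon\int t\eta g\qquad\text{whenever }\int gf=0 . \tag{3.7}$$

Outside the simple case we also have $\int t\eta\eta'=I$.

Let $H_n$ be spanned by $1$ and the entries of $wf'$ and $w\eta'$. These functions vary with $n$ and may become linearly dependent in the limit, so the use of Theorem 2.1 needs some care.

**LEMMA 3.2.** For all large $n$ there is an $n$-point design with marginal $p\mu$ which is balanced on $H_n$.

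*Proof.* In the simple case $H_n$ is a fixed space of analytic functions, and Lemma 2.2 applies at once. The other cases take three steps.

*Step 1.* Write $b=Lf+u$. The parameters $\vartheta_n=(\varepsilon,\ell,\gamma,\Gamma,\Lambda,L)$ converge to a limit $\vartheta_0$; omit $\gamma$ for $\mathcal G_\infty$. Given $\vartheta_n$, (3.5) is an equation for the values of $(u,\omega)$ at a single point $x$, since

$$w=\frac{\ell b}{\tau|b|},\qquad\eta=\Gamma^{-1}(\Lambda f-\tau^2w).$$

It has one branch for $\mathcal G_\infty$. For $\mathcal G_2$ it has two, given by $\tau=\sigma$ and $\tau=\gamma|b|$.

Read $|b|$ as $(b'b)^{1/2}$. By the contraction principle each branch has a unique small solution, holomorphic for $x$ in a connected complex neighborhood $\Omega$ of $X$ and for $\vartheta$ near $\vartheta_0$. So the element $F$ of $H_n$ with coefficient vector $z$ equals $F_i(x;\vartheta_n,z)$ wherever branch $i$ applies, with $F_i$ holomorphic and linear in $z$. After shrinking the neighborhoods, $F_i$ is bounded for $|z|<2$.

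Each branch applies on a fixed ball $O_i\subset X$ for all large $n$. If there are two branches, the connectedness of $X$ gives, for each large $n$, a point where both apply.

*Step 2.* We claim that for all large $n$ and all real $z$,

$$\max_i\sup_\Omega|F_i(\cdot\,;\vartheta_n,z)|\le C\Big(\int pF^2\Big)^{1/2}. \tag{3.8}$$

We use Cartan's theorem on bounded division (Gunning and Rossi (1965), Chapter II, Section D). It says that if finitely many holomorphic germs at a point generate an ideal, then for each neighborhood $\mathcal U$ there are a smaller neighborhood and a constant $C$ with this property: every bounded holomorphic $\phi$ on $\mathcal U$ whose germ lies in the ideal is, on the smaller neighborhood, a combination of the generators with coefficients bounded by $C\sup_{\mathcal U}|\phi|$. Françoise and Yomdin (1997) use ideals in a similar way for analytic families.

If (3.8) is false, there are $n\to\infty$ and unit vectors $z_n\to z_0$ for which the left side is positive and the ratio of $(\int pF^2)^{1/2}$ to it tends to zero. Consider the germs at $(\vartheta_0,z_0)$ of the functions $F_i(x;\cdot,\cdot)$, for all $i$ and $x\in\Omega$. The ring of germs is Noetherian, so finitely many of them generate the same ideal as all of them. By Cartan's theorem, for large $n$,

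$$\max_i\sup_\Omega|F_i(\cdot\,;\vartheta_n,z_n)|\le Ck_n,\qquad k_n=\sum_j|F_{i_j}(x^{(j)};\vartheta_n,z_n)|,$$

with fixed points $x^{(j)}\in\Omega$.

By Montel's theorem the functions $F_i/k_n$ converge locally uniformly on $\Omega$ along a subsequence. By the definition of $k_n$, some limit is nonzero, and it cannot vanish identically on the real ball $O_i$. Since $p\to p_0>0$ uniformly, $\int pF^2/k_n^2$ stays away from zero. This contradiction proves (3.8).

*Step 3.* Suppose the lemma fails for infinitely many $n$. Let $\psi_n$ be an orthonormal basis of the mean zero part of $H_n$ in $L_2(p\mu)$. By (3.8) its branches are uniformly bounded on $\Omega$. Along a subsequence the dimension is constant and the branches converge locally uniformly, together with their derivatives.

Suppose a nontrivial linear combination of the limits is constant on each $O_i$. Then each of its branches is constant on $\Omega$. If there are two constants they are equal, because the branches of $\psi_n$ agree at some point of $X$. The same combination of $\psi_n$ therefore tends to a constant uniformly on $X$, although its variance is fixed and positive. This is impossible.

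Lemma 2.2 now applies with $O=\bigcup O_i$, and Theorem 2.1 gives the design for large $n$ in the subsequence, a contradiction. ∎

We can now solve the minimax problem.

**THEOREM 3.1.** Let $\mathcal G=\mathcal G_2$, or let $\mathcal G=\mathcal G_\infty$ and assume (3.1). There is an $n_0$, depending on $X,f,K,\sigma,c$, such that for every $n\ge n_0$

$$R_n(\mathcal G)=\frac{\ell^2}n+\frac{\operatorname{tr}\Gamma}{n^{3/2}} . \tag{3.9}$$

This value is attained by the design of Lemma 3.2 with the estimator $K\hat\beta=n^{-1}\sum w(x_i)Y_i$. Furthermore:

(i) For $\mathcal G_\infty$ the strategy does not depend on $\sigma$ or $c$. One may take $n_0=C(1+\sigma^2/c^2)^2$, with $C$ depending only on $X,f,K$.

(ii) For $\mathcal G_2$ under (3.2), $n_0$ depends only on $X,f,K$, and

$$R_n(\mathcal G_2)=\frac{\sigma^2+c^2}n\int|a|^2 .$$

(iii) Outside the simple case, with $\sigma$ and $c$ fixed, $\operatorname{tr}\Gamma_0>0$ and

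$$R_n(\mathcal G)=\ell_0^2\,n^{-1}-2\operatorname{tr}\Gamma_0\;n^{-3/2}+O(n^{-2}).$$

*Proof.* Balance and (3.6) give $n^{-1}\sum w(x_i)f(x_i)'=K$ with probability one, so the risk does not involve $\beta$. The errors contribute $\sigma^2\int s/n$.

For $g$ orthogonal to $V$, put $z=\int t\eta g$. By (3.7) the squared bias is $|z|^2/n$. The components of $w\,z'\eta$ lie in $H_n$. So by (2.1) the variance due to the design is at most

$$\frac1n\int s\,(g-z'\eta)^2\le\frac1n\int t\,(g-z'\eta)^2=\frac1n\Big(\int tg^2-|z|^2\Big).$$

The term $|z|^2/n$ saved here cancels the squared bias, and we obtain

$$\text{risk}\le\frac1n\Big(\sigma^2\int s+\int tg^2\Big). \tag{3.10}$$

Put $v=\tau^2-\sigma^2$. For $g$ in either class, $\int tg^2\le\int t(v+\omega)$. Also $tv=sv$, $\int\tau^2s=\ell^2$ and $\int t\omega=\varepsilon\operatorname{tr}\Gamma$. Hence (3.10) is at most the right side of (3.9).

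For the lower bound take $h=\varepsilon^{1/2}\Gamma^{1/2}\eta$, so that $|h|^2=\omega$. Then $(h,\tau)$ is feasible for $\mathcal G$. In the case of $\mathcal G_\infty$ this requires $\omega\le c^2/d$, which holds for large $n$. Apply Lemma 2.3 with $\Lambda/n$ in place of $\Lambda$, and with

$$T=\varepsilon^{3/2}\Gamma^{1/2},\qquad\lambda=\ell^2/n^2 .$$

Its hypothesis holds with equality, because $\Lambda f/n-Th=\tau^2w/n$. By (3.6) and (3.7),

$$\operatorname{tr}\Lambda'K=\int p\,w'\Lambda f=\ell^2+\varepsilon\operatorname{tr}\Gamma .$$

Thus the right side of (2.4) is $(\ell^2+\varepsilon\operatorname{tr}\Gamma)/n$, and (3.9) follows.

For (i), divide $\tau^2,\ell^2,\omega,y,\Gamma$ by $\sigma^2+c^2$. This removes $\sigma$ and $c$ from the equations and leaves $p,w,\eta$ unchanged. It also shows that $\omega\le C\varepsilon(\sigma^2+c^2)$, which gives the stated $n_0$. For (ii), $H_n$ and $p$ do not involve $\sigma$ or $c$, while $\Gamma=0$ and $\ell^2=(\sigma^2+c^2)\int|a|^2$.

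For (iii), expand $\ell=\int\tau|b|$ and use $\ell_0|a|=\tau_0s_0$ to get

$$\ell_0(\ell-\ell_0)=\tfrac12\int s_0(\tau^2-\tau_0^2)+\int y_0'u+O(\varepsilon^2).$$

Wherever $\tau\ne\tau_0$ we have $s_0=t_0+O(\varepsilon)$. So, up to $O(\varepsilon^2)$, the first term is $-\frac12\int t_0\omega=-\frac12\varepsilon\operatorname{tr}\Gamma_0$. To the same accuracy the second is $-\varepsilon\operatorname{tr}\Gamma_0$, by (3.5). Hence $\ell^2=\ell_0^2-3\varepsilon\operatorname{tr}\Gamma_0+O(\varepsilon^2)$, which we substitute in (3.9). ∎

REMARK. The limiting densities $p_0$ are known. For $\mathcal G_\infty$, $p_0$ is proportional to $|a|$, which is the minimum variance unbiased design of Wiens (2000). For $\mathcal G_2$, it is the density of Nie, Wiens and Zhai (2018) and Azriel (2023), and (3.2) is Azriel's threshold. For the straight line on $[-1,1]$ with $K=M^{1/2}$ we have $|a|^2=1+3x^2$, and (ii) gives the value stated in Section 1.

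## 4. Results for cubes.

Take $X=[-1,1]^k$, $f=(1,x')'$ and $K=\operatorname{diag}(1,\theta,\dots,\theta)$ with $0<\theta<1$. Let $n$ be a multiple of $2^k$, and put

$$\rho=\sigma^2/n,\qquad\nu=c^2/\rho,\qquad S=(1+k\theta^2)^{1/2}.$$

Li and Notz (1980) showed that the $2^k$ factorial design with least squares has maximum risk $c^2+\rho S^2$ over $\mathcal G_\infty$, and that no fixed design with a linear estimator does better. Theorem 3.1 shows that randomization eventually does much better. We now determine where the improvement begins.

Let $D(x)=(S^2-\theta^2|x|^2)^{1/2}$ and

$$\Psi(\nu)=\int\min\{2,\ (D-1)/\nu\}.$$

The function $\Psi$ is continuous and decreases strictly from $2$ to $0$. Let $\nu^*$ be the solution of $\Psi(\nu^*)=1$.

**THEOREM 4.1.** In the setting of this section:

(i) If $\nu\le\nu^*$, then $R_n(\mathcal G_\infty)=c^2+\rho S^2$.

(ii) If $\nu>\nu^*$ is held fixed as $n\to\infty$, then $\limsup R_n(\mathcal G_\infty)/(c^2+\rho S^2)<1$.

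*Proof.* For (i), let $u=\min\{2,(D-1)/\nu\}/\Psi(\nu)$. This function is even, with $\int u=1$, $0\le u\le2$ and $1+\nu u\le D$. Hence $h=c(1-u)$ and $\tau^2=\sigma^2+c^2-h^2$ are feasible, with $q=1$. Take

$$T=(c,0,\dots,0)',\qquad\Lambda=\operatorname{diag}(\rho+c^2,\rho\theta,\dots,\rho\theta),\qquad\lambda=\rho^2S^2/\sigma^2 .$$

Then

$$|\Lambda f-Th|^2=\rho^2\{(1+\nu u)^2+\theta^2|x|^2\}\le\rho^2S^2\le\lambda\tau^2 .$$

Lemma 2.3 gives the lower bound $c^2+\rho S^2$, and the factorial design attains it.

For (ii), let $A=\{D-1<2\nu\}$ and $m=\mu(A)>0$. Put

$$b=1_A\,(1,\ \theta x'/D)',\qquad B=\int bf',\qquad J=\int|b|=S\int_A\frac1D .$$

By symmetry $B$ is diagonal, and its first entry is $m$. Fix a small $\delta>0$. Place $n_1$ observations on the factorial design, and let $\tilde\beta$ be their least squares estimate. Draw the other $n_2$ points independently from the density $|b|/J$. Choose the sizes so that $n_1/n_2\to|K-\delta B|/(\delta J)$. Summing over the random points, estimate $K\beta$ by

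$$K\tilde\beta+\frac{\delta J}{n_2}\sum\frac{b(x_i)}{|b(x_i)|}\,\{Y_i-f(x_i)'\tilde\beta\}.$$

The contribution of the errors to the risk, divided by $\rho$, tends to

$$(|K-\delta B|+\delta J)^2=S^2+2\delta(SJ-\operatorname{tr}K'B)+O(\delta^2)=S^2+2\delta\int_A(D-1)+O(\delta^2).$$

Write the contamination as $cg$ with $|g|\le1$. Let $\hat g=(g_0,g_1')'$ be the least squares coefficients of $g$ on the corners, so that $|\hat g|\le1$. Uniformly in $g$, the contribution of the contamination, divided by $c^2$, is

$$\Big|(K-\delta B)\hat g+\delta\int bg\Big|^2+o(1).$$

Orthogonality gives $|\int_Ag|=|\int_{X\setminus A}g|\le1-m$. The squared norm is therefore at most

$$(1-\delta m)^2(1-|g_1|^2)+2\delta(1-m)+\theta^2|g_1|^2+C\delta|g_1|+C\delta^2 .$$

Since $\theta<1$, this is at most $1+2\delta(1-2m)+O(\delta^2)$ for small $\delta$.

Adding the two contributions, the upper limit of the maximum risk divided by $\rho$ is at most

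$$S^2+\nu+2\delta\nu\{\Psi(\nu)-1\}+O(\delta^2).$$

As $\Psi(\nu)<1$, a small $\delta$ makes this less than $S^2+\nu$. ∎

## 5. Additional results.

We return to the general setting of Section 2 and consider Huber's class $\mathcal G_2$.

**Case 1. Sequential designs and nonlinear estimators.**

Let the errors be independent and normal. In a *general strategy* each point may depend on the earlier observations and on independent randomization, and the estimator is arbitrary. Let $R_n^*$ be the minimax risk over $\mathcal G_2$ among general strategies.

**THEOREM 5.1.** Assume normal errors, and let $n\ge n_0$ as in Theorem 3.1.

(i) If a general strategy has risk at most $A_0+A_1\int g^2$ for all $\beta$ and all square integrable $g$ orthogonal to $V$, then $A_0+A_1c^2\ge R_n(\mathcal G_2)$. The strategy of Theorem 3.1 has such a bound with equality.

(ii) Under (3.2), $R_n^*=R_n(\mathcal G_2)$. For any fixed $\sigma$ and $c$, $R_n^*/R_n(\mathcal G_2)\to1$.

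*Proof.* Use the normal prior from the proof of Lemma 2.3, with $(h,\tau)$ as in Theorem 3.1. The rule for choosing the points contributes no factor involving $(\beta,g)$ to the likelihood. So the posterior of $K\beta$ is normal, with the covariance it would have if the realized points had been fixed. The trace of that covariance is the minimum of (2.5) over the weights. It is therefore at least $R_n(\mathcal G_2)-o(1)$, uniformly in the data, as $A\to\infty$ and the cells shrink. As in Lemma 2.3, this proves the inequality in (i). The equality follows from (3.10).

For (ii), let $0<\delta<1$ and multiply the random contamination by $(1-\delta)^{1/2}$. Then (2.5) keeps at least the fraction $1-\delta$ of its value. Let $\mathcal A$ be the event $\int g^2\le c^2$ for the new contamination. On it, $g_\perp\in\mathcal G_2$.

Any normal vector $Z$ satisfies $E|Z|^4\le3(E|Z|^2)^2$, whatever its mean. Apply this and the Cauchy–Schwarz inequality to the estimation error given the data, and then use Jensen's inequality. We get

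$$E\big(|K\hat\beta-K\beta|^21_{\mathcal A}\big)\ge(1-\delta)\{R_n(\mathcal G_2)-o(1)\}\big\{1-(3\Pr\mathcal A^c)^{1/2}\big\}.$$

Since $E|\int fg|^2\to0$, the upper limit of the left side is at most $R_n^*$.

As the cells shrink, $\int g^2$ converges in probability to $(1-\delta)\{\int v+\int(z'h)^2\}$, and $\int v\le c^2$. Hence

$$\limsup\Pr\mathcal A^c\le\frac1{\delta c^2}\int|h|^2 .$$

This is zero under (3.2), and otherwise it tends to zero as $n\to\infty$. Since $\delta$ is arbitrary and $R_n^*\le R_n(\mathcal G_2)$, (ii) follows. ∎

**Case 2. Least squares and continuous designs.**

For a design density $p$, put $M_p=\int pff'$ and $w=KM_p^{-1}f$. The continuous theory assigns to least squares the risk

$$\frac{\sigma^2}n\int p|w|^2+\Big|\int p\,wg\Big|^2. \tag{5.1}$$

Huber's minimax densities are positive parts of quadratics. The next result shows that the objection that they cannot be implemented disappears under randomization.

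**THEOREM 5.2.** Let $p=\max(P,0)$ be a nonconstant probability density, with $P$ real analytic near $X$. For all $n\ge n_0(X,f,K,p)$ there is a random $n$-point design whose moment matrix equals $M_p$ with probability one. For every $\sigma$ and $c$, the maximum risk of ordinary least squares over $\mathcal G_2$ under this design equals the maximum of (5.1).

*Proof.* By Lemma 2.2 and Theorem 2.1, for large $n$ there is a design with marginal $p\mu$ balanced on the span of $1$, the $f_if_j$ and the $Pf_if_j$. Its moment matrix is $M_p$, so least squares estimates $K\beta$ by $n^{-1}\sum w(x_i)Y_i$.

Let $b=pw$, and let $\lambda$ be the largest eigenvalue of $\int b_\perp b_\perp'$. The maximum of the second term of (5.1) is $\lambda c^2$. If $\lambda=0$, then $pf=Lf$ for some matrix $L$. Every value of $p$ would be an eigenvalue of $L$, and $p$ would be constant by connectedness. Hence $\lambda>0$.

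Write $g=g_1+g_2$, where $g_1$ is the projection of $g$ on the components of $b_\perp$. On $\{p>0\}$ the components of $wg_1$ lie in the balanced space. By (2.1), the contamination contributes at most

$$\lambda\int g_1^2+\frac{\max p|w|^2}n\int g_2^2 .$$

This is at most $\lambda c^2$ once $n\ge\max p|w|^2/\lambda$. The squared bias alone attains $\lambda c^2$. ∎

**Case 3. Shrinking contamination.**

Much of the literature takes $c^2=\nu\sigma^2/n$ with $\nu$ fixed. Under (3.1), our method gives the exact minimax linear risk here also, for $\nu\ge\nu_0(X,f,K)$ and all large $n$.

Define the quantities in (3.3) and (3.4) with $\tau=\sigma$ and $t=1$, and call the last two $\tilde\Gamma$ and $\tilde\eta$. Solve

$$u=e\tilde\eta,\qquad\text{where } e=\operatorname{tr}\tilde\Gamma/(\nu\sigma^2).$$

For large $\nu$ this is a contraction, as in Lemma 3.1. The solution does not depend on $n$, and it is analytic near $X$ as in Step 1 of Lemma 3.2. So Lemma 2.2 and Theorem 2.1 supply the balanced design.

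Now reset $t=ne^2$, and put $\eta=t^{-1/2}\tilde\eta$, $\Gamma=t^{1/2}\tilde\Gamma$ and $\omega=\varepsilon\eta'\Gamma\eta$. Then (3.5)–(3.7) hold, with $\int t\eta\eta'=I$ and $\int\omega=c^2$, and $s\le t$ for large $n$. The proof of (3.9) applies with $v=0$ and gives

$$R_n(\mathcal G_2)=\ell^2/n+c^2e^2 .$$

## 6. General remark.

The risks in this paper are averages over the randomization, so the contamination may depend on the strategy but not on the points actually drawn. Theorem 3.1 is exact at each $n\ge n_0$, but we have neither computed $n_0$ nor given an efficient way to sample the balanced designs. For $\mathcal G_\infty$ we have treated only linear estimators, and on the cube the exact value between the ranges of Theorem 4.1(i) and Theorem 3.1(i) remains undetermined. For $\mathcal G_2$ outside (3.2), Theorem 5.1 leaves open whether nonlinear estimators can lower the term of order $n^{-3/2}$.
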